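# How Much Gaming Can Performatively Valid Recourse Contain?

Claude

*Autonomous unpublished manuscript*

## Abstract

Recourse is performatively valid if its recommendations still work after the model has been refitted on the applicants who followed them. König et al. (2025) guarantee validity for certain recourse that acts only on causes, and they advise against all interventions on effects. We determine how far this restriction can be relaxed in linear Gaussian causal models. Recourse can have almost half of the rejected applicants do nothing but game the model and still leave the optimal predictor exactly unchanged. However, no valid method can undercut improvement-focused causal recourse (ICR) by more than a universal factor. We find this factor exactly, for every decision threshold and for both linear and quadratic costs. At threshold 1/2 it is about 6.52 for linear costs and about 30.02 for quadratic costs. For quadratic costs, the extremal strategy changes at a threshold of about 0.931, above which the factor is exactly 2.

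## 1 Introduction

People who are turned down by an automated decision system often receive advice on how to succeed next time. Following it takes effort, and in the meantime the system is retrained, partly on others who followed the same advice. König et al. (2025) call recourse *performatively valid* if it survives this feedback. They prove that in linear additive models, every method that intervenes only on causes of the target is valid. They also show that methods that intervene on effects can fail, and conclude that such interventions must be avoided.

This leaves open how much real improvement validity requires. As a running example, consider a university that predicts success from preparatory coursework, a cause of ability, and from an entrance test, an effect of ability. Coaching changes the test score without changing ability. If all rejected applicants are merely coached, the refitted model learns to distrust the test. But suppose that some study, others are coached, and the advice is coordinated so that both groups return with the same records. The refitted model then sees only their average success rate. If that rate is high enough, it admits them all. We ask how much effort such coordination can save.

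**Contributions.** In Section 4, we give a deterministic method that manipulates an effect of almost every rejected applicant and yet leaves the optimal predictor unchanged. It works in the Gaussian model that König et al. use to illustrate the dangers of gaming. In Section 5.1, we prove a lower bound on the cost of every method whose recommendations survive retraining, in every linear Gaussian model. In Section 5.2, we show that the bound is sharp at every decision threshold, already with one cause and one effect. In Section 5.3, we show that no such bound exists for arbitrary additive noise, and we determine how selective compliance changes the bound for linear costs.

## 2 Related Work

**Recourse under retraining:** Model updates can invalidate recourse (Rawal et al., 2020), and Upadhyay et al. (2021) bound the extra cost of guarding against a prescribed set of updates. Altmeyer et al. (2023) simulate the shifts that recourse itself induces, and Fokkema et al. (2024) analyze their effect on classification risk. Avasarala et al. (2026) compute performatively stable predictors for agents who respond through a linear causal model. Closest to our work is König et al. (2025), whose framework we adopt. They give sufficient conditions for validity and examples of invalidity. We know of no earlier result that bounds the cost of all valid methods.

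**Gaming and improvement:** The distinction between changing a prediction and changing its target is central to strategic classification (Kleinberg and Raghavan, 2020; Miller et al., 2020). Causal recourse (Karimi et al., 2021) aims at the prediction, whereas ICR (König et al., 2023) aims at the target. Both treat each applicant separately. The savings we study come from coordinating recommendations across applicants.

**Pooling and persuasion:** Mixing weak types with strong ones until a Bayesian evaluator is just willing to accept is the basic device of Bayesian persuasion (Kamenica and Gentzkow, 2011), and we borrow it. It appears in models of grade inflation (Chan et al., 2007), including models where schools also invest in quality (Boleslavsky and Cotton, 2015), and in test falsification (Perez-Richet and Skreta, 2022). Harris et al. (2022) apply persuasion to recourse with the applicant as the receiver. In our setting the receiver is the retraining procedure, and pooled applicants must agree on their causal features as well. Our contribution is the sharp comparison with ICR.

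## 3 Preliminaries

We follow the notation of König et al. (2025). An applicant has features $X$, a real-valued target $Y$, and a label $L=\mathbb 1[Y\ge0]$. The original model accepts $x$ if $h(x):=P(L=1\mid X=x)\ge t$, for a threshold $t\in(0,1)$. The superscript $p$ marks post-recourse variables. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

**Causal model.** Unless stated otherwise, $(X,Y)$ follows an acyclic *linear Gaussian* structural causal model (SCM). Each variable is an affine function of its parents plus a noise term, and the noise terms are independent nondegenerate Gaussians. The graph and the dimension are arbitrary, provided that $Y$ has a parent with a nonzero coefficient. The noise stays the same after recourse, which is the default setting of König et al.

**Recourse methods.** A method $a$ assigns to each rejected applicant an action $A=\mathrm{do}(X_I=\theta_I)$. The action may depend on $X$ and on independent randomness, and it may involve any features. It costs
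$$\sum_{j\in I}\gamma_j\,|\theta_j-x_j|^k,\qquad \gamma_j>0,\quad k\in\{1,2\}.$$
The case $k=2$ is the cost in the experiments of König et al. We write $\operatorname{cost}(a)$ for the mean cost among rejected applicants. All expectations involving recourse refer to this population.

ICR recommends the cheapest action with $P(L^p=1\mid X,A)\ge t$. This action can be taken to involve only causes of $Y$.

**Retraining.** The updated model is the optimal predictor, thresholded at $t$, for a mixture of the original population, with weight $\alpha$, and the reapplicants, with weight $1-\alpha$.

**Definition 1 (Rewarded and stable recourse).** A method is *rewarded* if $X^p$ is almost surely accepted by the original model and, for every $\alpha\in(0,1)$, by the updated model. It is *stable* if $P(L^p=1\mid X^p)=h(X^p)$ almost surely.

Thus a method is rewarded if it reverses the original decision and is performatively valid for the reapplicants. The updated predictor is a pointwise convex combination of $h$ and $P(L^p=1\mid X^p=\cdot)$. A method is therefore rewarded whenever both are at least $t$ at $X^p$. Under a stable method, retraining returns $h$ itself for every $\alpha$.

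## 4 Gaming Need Not Shift the Predictor

Let $S(X)=E[Y\mid X]$ be the regression function in the original population. The residual $Y-S(X)$ is independent of $X$ and has law $\mathcal N(0,\sigma^2)$ with $\sigma>0$. Define
$$z=\Phi^{-1}(t),\qquad D=\sigma z-S(X),\qquad \delta=Y^p-Y,\qquad F(y)=\Phi(z+y/\sigma).$$
An applicant is rejected exactly when the *shortfall* $D$ is positive. We call $\delta$ the *improvement*.

**Lemma 1 (Shortfall and improvement).** *In a linear Gaussian SCM, the following hold.*

1. *The improvement is a function of $(X,A)$, and $P(L^p=1\mid X,A)=F(\delta-D)$.*
2. *There is a constant $\gamma_*>0$ such that the cheapest action with improvement $\delta$ costs $\gamma_*|\delta|^k$.*
3. *ICR is rewarded and stable, and $\operatorname{cost}(\mathrm{ICR})=\gamma_*E[D^k]$. No rewarded method that intervenes only on causes is cheaper.*

ICR is therefore the cheapest way to follow the advice of König et al. The next example shows that one can depart from that advice without affecting the refitted model.

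**Example 1 (Gaming without a shift).** Take the Gaussian example of König et al. (2025, Section 5.2): $Y=X_C+U_Y$ and $X_E=Y+U_E$, with $X_C,U_Y,U_E$ independent standard normal and $t=1/2$. Here $D=-(X_C+X_E)/2$. The variable $N=X_C+\tfrac23D$ is uncorrelated with $D$. Hence it is independent of $D$, also among rejected applicants.

If $D$ is the $u$-quantile of the shortfall among rejected applicants, let $\tilde D$ be its $(1-u)$-quantile. Recommend
$$X_C^p=X_C+\tfrac56D+\tfrac16\tilde D,\qquad X_E^p=-X_C^p .$$
Everyone lands on the decision boundary. Applicants with $D>\tilde D$ improve by less than their shortfall and owe their acceptance to gaming. The others understate their effect variable.

Swapping $D$ and $\tilde D$ preserves the law of $(N,D,\tilde D)$. It also preserves $X^p$, because $X_C^p=N+(D+\tilde D)/6$. But it reverses the sign of $\delta-D=(\tilde D-D)/6$. Since $F(y)+F(-y)=1$, we get
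$$P(L^p=1\mid X^p)=\tfrac12=h(X^p).$$
The method is thus rewarded and stable. Moreover, $E[\delta^2]=E[D^2]-\tfrac5{36}E[(D-\tilde D)^2]$, so it is cheaper than ICR for $k=2$ and small $\gamma_E$.

König et al. (2025, Section 5.2 and Appendix D.3) state that interventions on effects always shift the conditional distribution. Example 1 shows that this statement needs a further hypothesis. Their argument leaves uncontrolled the actions that change causes and effects together, and our actions are of this kind. Their sufficient conditions for validity are unaffected.

## 5 Valid Recourse Can Undercut ICR, but Only by a Universal Factor

Put $\varepsilon=1-t$ and $q=\ln(1/\varepsilon)$, and let $T$ be a standard exponential variable. Then $q$ is the $t$-quantile of $T$. Define $\tau_k(t)=E[T^k;\,T\le q]/k!$, that is,
$$\tau_1(t)=1-\varepsilon(1+q),\qquad \tau_2(t)=1-\varepsilon\left(1+q+\tfrac12q^2\right).$$
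The sharp constants are
$$\boxed{\ \rho_1(t)=\tau_1(t),\qquad \rho_2(t)=\min\{\tau_2(t),\tfrac12\}.\ }$$
The two branches of $\rho_2$ meet at $t^*\approx0.931$.

| $t$ | 0.25 | 0.5 | 0.75 | 0.9 | 0.99 |
|---|---|---|---|---|---|
| $\rho_1(t)$ | 0.034 | 0.153 | 0.403 | 0.670 | 0.944 |
| $\rho_2(t)$ | 0.003 | 0.033 | 0.163 | 0.405 | 0.500 |

### 5.1 Every rewarded method pays a fixed share of the cost of ICR

**Theorem 1 (Lower bound for all methods).** *In every linear Gaussian SCM, for all cost weights, $t\in(0,1)$ and $k\in\{1,2\}$, every rewarded method $a$ satisfies*
$$\operatorname{cost}(a)\ \ge\ \rho_k(t)\,\operatorname{cost}(\mathrm{ICR}).$$
*This remains true if $a$ is charged only for its interventions on causes.*

*Proof (Sketch).* A model refitted almost entirely on reapplicants can accept them all only if a share $t$ of them is qualified. Hence $E[F(\delta-D)]\ge t$. We minimize $E|\delta|^k$ under this constraint by duality. The dual functions are concave in $D^k$, which lets us replace $D$ by an exponential variable. The main difficulty is to cover every noise level $\sigma$ when $k=2$. For large $t$, we dominate $F-t$ by a mixture of clipped linear functions and construct a separate dual bound for each component. Appendix B gives the full proof. ∎

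### 5.2 Stable methods come arbitrarily close to the bound

**Theorem 2 (The bound is sharp).** *Fix $t\in(0,1)$, $k\in\{1,2\}$, weights $\gamma_C,\gamma_E>0$, and $\eta>0$. There are a linear Gaussian SCM $X_C\to Y\to X_E$ and a deterministic, rewarded and stable method $a$ with*
$$\operatorname{cost}(a)\ \le\ \left(\rho_k(t)+\frac{\gamma_E}{\gamma_C}+\eta\right)\operatorname{cost}(\mathrm{ICR}).$$
*Consequently, the infimum of $\operatorname{cost}(a)/\operatorname{cost}(\mathrm{ICR})$ over models, weights and rewarded methods is exactly $\rho_k(t)$.*

*Proof (Sketch).* When rejection is rare, the shortfall is nearly exponential and is small compared with the spread of $X_C$. The post-recourse value of $X_C$ then reveals almost nothing about who improved. We set $X_E$ so that $h$ equals the true success rate of the applicants who share this value. It remains to distribute the improvement, for which we use one of two plans.

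* **Triage.** The share $t$ of applicants closest to the boundary becomes almost certainly qualified. The others only game. This gives $\tau_k(t)$.
* **Leveling.** Everyone improves by about the mean shortfall. For $k=2$ this gives $(ET)^2/E[T^2]=1/2$.

Appendix C gives the full proof. ∎

**At threshold 1/2, recourse can cost one thirtieth of ICR under quadratic costs, leave almost half of the applicants unimproved, and have no effect on the refitted model.** Gaming need not be free for savings to occur. At this threshold, the method beats ICR whenever $\gamma_E\le0.96\,\gamma_C$. The two theorems also show that demanding stability in addition to validity does not change the constant.

The models in Theorem 2 reject few applicants. Large savings also occur without this feature.

**Example 2 (A factor of seven with half of all applicants rejected).** Let $t=1/2$ and $k=2$. Modify Example 1 so that $X_C$ and $U_E$ have a small variance $v$. As $v\to0$, both $X_C$ and $D+U_Y$ tend to $0$ in $L^2$. The shortfall becomes standard half-normal, with quantile function $Q$, and $E[D^2]\to1$.

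Fix $t'\in(1/2,1)$ and an integer $M$, and sort the rejected applicants by $D$. Split the lowest share $t'$ into $M$ consecutive cells of equal mass, and split the rest in the same way. Send the two $i$-th cells to the point on the decision boundary with $X_C^p=Q(it'/M)$. The success rate at each such point tends to $t'$, so the method is rewarded for small $v$. Also, $E[\delta^2]\to M^{-1}\sum_iQ(it'/M)^2$. Taking $M$ large, $t'$ close to $1/2$ and $\gamma_E$ small brings the cost ratio arbitrarily close to $2\int_0^{1/2}Q(u)^2\,du\approx0.143$.

### 5.3 The bound depends on the noise and on who complies

The validity guarantee of König et al. holds for linear models with arbitrary additive noise. Theorem 1 does not extend that far.

**Example 3 (No constant for arbitrary additive noise).** Let $0<\eta<1$, let $X_C$ be uniform on $\{0,\eta,1\}$, and let $X_E=Y=X_C+U_Y$. Suppose $U_Y=-\eta$ with probability $2t/(1+t)$ and $U_Y=-1$ otherwise. Exactly a share $t$ of the rejected applicants has $U_Y=-\eta$. Sending all rejected applicants to the accepted point $(\eta,0)$ is therefore rewarded, and it costs at most $\gamma_C\eta^k+\gamma_E$. ICR costs at least $(1-t)\gamma_C(1-\eta)^k$. The ratio tends to zero with $\eta$ and $\gamma_E$.

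Pooling also relies on the reapplicants being representative of the rejected population, as they are in the framework of König et al. Suppose instead that each applicant complies and reapplies with an unknown probability $\omega(X,A)\in[1/\Gamma,1]$. Call a method *$\Gamma$-robust* if it is rewarded for every such $\omega$. We still average costs over all rejected applicants.

**Proposition 1 (Selective compliance restores the case for ICR).** *For linear Gaussian SCMs and $k=1$, the infimum of $\operatorname{cost}(a)/\operatorname{cost}(\mathrm{ICR})$ over models, weights and $\Gamma$-robust methods is*
$$\rho_1(t_\Gamma),\qquad\text{where}\quad t_\Gamma=\frac{\Gamma t}{\Gamma t+1-t}.$$
*For either $k$, a method that is $\Gamma$-robust for all $\Gamma\ge1$ costs at least as much as ICR.*

## 6 Discussion and Future Work

We have determined how much of the effort demanded by ICR is forced by performative validity in linear Gaussian models. The constants are worst-case values over that class. We have not found the cheapest rewarded method in a given model, or the sharp constant for a prescribed rejection rate. Our analysis also assumes optimal retraining on infinite data and noise that persists after recourse.

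The constructions are not proposals for practice. Triage places all the work on those closest to acceptance, and it has unqualified applicants admitted on their record.

**Practical Insight.** An unchanged model after retraining is weak evidence that recourse has improved the applicants. The model can remain perfectly calibrated while many reapplicants have only gamed it. Proposition 1 gives a reason to prefer ICR: in linear Gaussian models it is the cheapest method whose success does not depend on which other applicants follow their advice.

## A Proofs of Section 4

*Proof of Lemma 1.* Subtracting the pre-recourse structural equations from the post-recourse ones cancels the noise. Hence $\delta=u_I^\top(\theta_I-x_I)$ for a vector $u_I$ that depends only on $I$. The residual $Z=Y-S(X)$ is independent of $(X,A)$, and $Y^p=\sigma z-D+\delta+Z$. This proves part 1.

There are finitely many sets $I$, and some $u_I$ is nonzero. Part 2 follows by homogeneity of the cost. Removing non-causes from $I$ does not change $\delta$, so even the part of the cost spent on causes is at least $\gamma_*|\delta|^k$.

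For part 3, an intervention on causes amounts to shifting their noise terms. The noise term of a cause is a function of $X$, so it is uncorrelated with $Z$. It therefore has coefficient zero when $Z$ is written as an affine function of the independent noise terms. It follows that $Y^p-S(X^p)=Z$, or $S(X^p)=S(X)+\delta$. Such an action is accepted by the original model exactly when $\delta\ge D$. By parts 1 and 2, ICR chooses $\delta=D$. Then $h(X^p)=t=P(L^p=1\mid X,A)$, and $X^p$ is a function of $(X,A)$. So ICR is rewarded and stable. ∎

## B Proofs of Section 5.1

### B.1 Two reductions

**Lemma 2.** *Every rewarded method satisfies*
$$E[F(\delta-D)]\ge t.\tag{1}$$

*Proof.* Let $B_\alpha$ be the acceptance region of the updated model. Under the mixture, $(L-t)\mathbb 1[X\in B_\alpha]$ has nonnegative mean. The original population contributes at most $\alpha$ to this mean. The reapplicants lie in $B_\alpha$ almost surely, so they contribute $(1-\alpha)(P(L^p=1)-t)$. Let $\alpha\to0$ and apply Lemma 1. ∎

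Rescale $D$, $\delta$ and $\sigma$ by a common factor so that $E[D^k]=k!=E[T^k]$. By Appendix A, Theorem 1 follows once we show that (1) implies
$$E|\delta|^k\ge k!\,\rho_k(t).$$

The next lemma is a standard single-crossing comparison from reliability theory (Barlow and Proschan, 1975).

**Lemma 3.** *Let $J$ be Lipschitz on $[0,\infty)$ with $J'(x)/x^{k-1}$ nonincreasing. Then $E[J(D)]\ge E[J(T)]$.*

*Proof.* Among rejected applicants, $D$ is a truncated Gaussian. So $\ln P(D>x)+x$ is concave and vanishes at $0$. Put $\Delta(x)=P(D>x)-e^{-x}$. The normalization gives $\int_0^\infty x^{k-1}\Delta(x)\,dx=0$. Hence either $\Delta\equiv0$, or there is an $x_0>0$ with $\Delta\ge0$ before $x_0$ and $\Delta\le0$ after it. In the second case, let $c$ be a one-sided limit of $J'(x)/x^{k-1}$ at $x_0$. Then
$$E[J(D)]-E[J(T)]=\int_0^\infty\big(J'(x)-cx^{k-1}\big)\Delta(x)\,dx\ge0.\qquad∎$$

In particular,
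$$E[\min(D^k,q^k)]-\varepsilon q^k\ \ge\ E[T^k;\,T\le q]=k!\,\tau_k(t).\tag{2}$$

### B.2 Linear costs

Let $\pi=F(\delta-D)$ and $\lambda=F'(0)/t>0$. Since $F$ is log-concave,
$$0<\pi\le1,\qquad E[\pi]\ge t,\qquad \ln(\pi/t)\le\lambda(\delta-D).\tag{3}$$
The inequality $\pi\ln(\pi/t)\ge\pi-t$ gives $\lambda E[\pi(\delta-D)]\ge E[\pi]-t\ge0$. Moreover, $\pi D+(1-\pi)q\ge\min(D,q)$. By (2),
$$E|\delta|\ \ge\ E[\pi\delta]\ \ge\ E[\pi D]\ \ge\ E[\min(D,q)]-\varepsilon q\ \ge\ \tau_1(t).\qquad∎$$

### B.3 Quadratic costs with $t\le3/4$

We first compare the two sides of $F$, for arbitrary $t$. For $y\ge0$, put $G_+(y)=(F(y)-t)/\varepsilon$ and $G_-(y)=(t-F(-y))/t$. Let $\kappa=\max(1,t/\varepsilon)$.

**Lemma 4.** *Let $G=G_-$ if $t\le1/2$, and $G=G_+$ otherwise. Then $G$ is increasing and concave, $G(0)=0$, and for $y\ge0$,*
$$F(y)-t\le\varepsilon\,G(y),\qquad F(-y)-t\le-t\,G(y/\kappa).\tag{4}$$

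*Proof.* We may take $\sigma=1$. Concavity holds because $G'(y)$ is proportional to $\varphi(|z|+y)$. Let $H(x)=\varphi(x)/\Phi(-x)$. The identity $1/H(x)=\int_0^\infty e^{-xu-u^2/2}\,du$ shows that $H$ is increasing and, by Hölder's inequality, log-concave. Furthermore,
$$1-G_\pm(y)=\exp\Big(-\int_0^yH(\pm z+x)\,dx\Big).$$
If $z\le0$, monotonicity of $H$ gives $G_+\le G_-$, which implies (4). If $z>0$, then $\kappa H(-z)=H(z)$. Monotonicity and log-concavity give, for $x\ge0$,
$$\kappa H(-z+\kappa x)\ge\kappa H(-z+x)\ge H(z+x).$$
Integrating yields $G_-(\kappa y)\ge G_+(y)$, which again implies (4). ∎

Now let $t\le3/4$, so that $\sqrt\varepsilon\ge1/2$. Set $y_0=q\sqrt\varepsilon/2$ and $\mu=q^2/G(y_0)$. We claim that, pointwise,
$$\delta^2\ \ge\ \min(D^2,q^2)-\varepsilon q^2+\mu\,\big(F(\delta-D)-t\big).\tag{5}$$
By concavity, $\min(1,y/y_0)\le G(y)/G(y_0)\le\max(1,y/y_0)$. There are three cases.

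* **$\delta=D+y$ with $y\ge0$.** By (4), the last term of (5) is at most $\max(\varepsilon q^2,\,2\sqrt\varepsilon\,qy)\le\varepsilon q^2+y^2$. Since $\delta^2\ge D^2+y^2$, the claim holds.
* **$\delta=D-y$ with $y\ge\kappa y_0$.** The last term is at most $-tq^2$, so the right side of (5) is nonpositive.
* **$\delta=D-y$ with $0<y<\kappa y_0$.** Let $b=q(1-\sqrt\varepsilon)$. For both possible forms of $\kappa$ we have $t/(\kappa\sqrt\varepsilon)\ge1-\sqrt\varepsilon$, so the last term is at most $-2b(D-\delta)$. As $\delta^2-2b\delta\ge-b^2$, it suffices to show that $\min(D^2,q^2)-\varepsilon q^2\le2bD-b^2$. For $D\le q$ this says $|D-b|\le q\sqrt\varepsilon$, which holds because $b\le q\sqrt\varepsilon=q-b$. For $D>q$ it follows from the case $D=q$.

Taking expectations in (5) and using (1) and (2) gives $E[\delta^2]\ge2\tau_2(t)$. ∎

### B.4 Quadratic costs with $t>3/4$

**Step 1 (A mixture of clipped linear functions).** For $w>0$, put
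$$m(w)=-F''(w)=\sigma^{-2}(z+w/\sigma)\,\varphi(z+w/\sigma),\qquad \psi_w(y)=\max\{-\kappa w,\ \min(y,w)\}.$$
The function $m$ is positive. It is decreasing if $z\ge1$, and in particular if $t>0.9$. For $y\ge0$ we have $\varepsilon G(y)=\int_0^\infty\min(y,w)\,m(w)\,dw$. Since $t=\kappa\varepsilon$, inequality (4) gives $F(y)-t\le\int_0^\infty\psi_w(y)\,m(w)\,dw$ for all real $y$. By (1) and Fubini's theorem,
$$\int_0^\infty E[\psi_w(\delta-D)]\,m(w)\,dw\ \ge\ 0.\tag{6}$$

Decreasing $\kappa$ increases $\psi_w$ and so preserves (6). For the rest of the proof, we keep $m$ and redefine $\varepsilon$, $q$ and $\kappa$ using $\min(t,t^*)$ in place of $t$. Then
$$\ln4\le q<2.7,\qquad \kappa+1=1/\varepsilon,\qquad R:=2\rho_2(t)=2-\varepsilon(2+2q+q^2)\le1 .$$
We must show that $E[\delta^2]\ge R$.

**Step 2 (A dual bound for each component).** For $s>0$ and $x\ge0$, let $\Psi_s(x)=\min_u\{u^2+2s(x-u)_+\}$. This equals $x^2$ for $x\le s$ and $2sx-s^2$ otherwise. Treating the two branches of the maximum in $\psi_w$ separately gives
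$$\delta^2-2s\,\psi_w(\delta-D)\ \ge\ J(D),\qquad J(x):=\min\{\Psi_s(x+w),\,2sw/\varepsilon\}-2sw .$$
The ratio $J'(x)/x$ equals $2\min(x+w,s)/x$ until the cap $2sw/\varepsilon$ is reached, and it is zero afterwards. It is nonincreasing, so Lemma 3 yields
$$2s\,E[\psi_w(\delta-D)]\ \le\ E[\delta^2]-V(w,s),\qquad V(w,s):=E[J(T)].\tag{7}$$

If $s\le2w/\varepsilon$, the cap is reached on the linear part of $\Psi_s$, at $T=\kappa w+s/2$. It then lowers the mean by $2se^{-\kappa w-s/2}$. Direct integration gives, for $w\le s\le2w/\varepsilon$,
$$V(w,s)=w^2+2w+2-2e^{w-s}-2sw-2se^{-\kappa w-s/2}.\tag{8}$$
For $w\ge1$, it gives $V(w,1)=1-2e^{-\kappa w-1/2}$. On $[0,1]$ we have $2e^{-x}\le2-2x+x^2-x^3/4$. Applying this in (8) with $x=1-w$, we obtain for all $w\ge\varepsilon/2$
$$V(w,1)\ \ge\ 1+\tfrac14(1-w)_+^3-2e^{-\kappa w-1/2}.\tag{9}$$

**Step 3 (Choosing $s$).** We distinguish five ranges.

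*(a) $w\le\varepsilon q/2$.* Take $s=\varepsilon q^2/(2w)\ge q$. Then $V(w,s)\ge E[\min(T^2,q^2)]-\varepsilon q^2=R$.

*(b) $\varepsilon q/2\le w\le\varepsilon q$.* Take $s=q$. By (8), $V(w,q)-w^2-R$ is concave in $w$, so it suffices to check that it is positive at the endpoints.

At $w=\varepsilon q/2$, it equals $2w-2\varepsilon(1+q)(e^w-1)$. This is positive, because $\varepsilon(1+q)<0.6$, and $w<0.18$ implies $e^w-1<1.2w$.

At $w=\varepsilon q$, we have $e^w\le\sqrt2$ and $|q-2|<0.7$, and it equals
$$\varepsilon\Big[6-(q-2)^2-2e^{w}\big(1+qe^{-q/2}\big)\Big]\ \ge\ \varepsilon\big[5.5-2\sqrt2\,(1+2/e)\big]>0 .$$
Hence $V(w,q)\ge R$ on this range.

*(c) $t\le0.9$ and $w\ge\varepsilon q$.* Take $s=1$. Since $\kappa w\ge q-\varepsilon q$, inequality (9) gives $V(w,1)\ge1-2\varepsilon e^{\varepsilon q-1/2}\ge1-1.72\,\varepsilon$. Therefore
$$V(w,1)-R\ \ge\ e^{-q}(q^2+2q+0.28)-1 .$$
The right side decreases for $q\ge\ln4$ and exceeds $0.01$ at $q=\ln10$. Hence $V(w,1)\ge R$.

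*(d) $t>0.9$ and $\varepsilon q\le w\le0.3$.* Now $\kappa\ge9$, $\varepsilon\le0.1$ and $\varepsilon q\ge0.18$. Take $s=2$. From (8) and $w^2\ge0.6w-0.09$,
$$V(w,2)\ \ge\ 1.91-1.4w-2e^{w-2}-4e^{-9w-1}.$$
The right side is concave. It exceeds $1.04$ at $w=0.18$ and $1.02$ at $w=0.3$. Hence $V(w,2)\ge1\ge R$.

*(e) $t>0.9$ and $w\ge0.3$.* Take $s=1$ and put $\ell(w)=2e^{-9w-1/2}$. The function $(1-w)^3/(4\ell(w))$ is log-concave on $(0,1)$. At $w=0.3$, $0.5$ and $0.7$, it exceeds $1.05$, $2.3$ and $3$, respectively. So (9) gives
$$V(w,1)-R\ \ge\ \begin{cases}0,&0.3\le w\le0.5,\\ \ell(w),&0.5\le w\le0.7,\\ -\ell(w),&w\ge0.7.\end{cases}$$

**Step 4 (Conclusion).** Suppose that $E[\delta^2]<R$. If $t\le0.9$, then (7) and (a)–(c) give $E[\psi_w(\delta-D)]<0$ for every $w$, which contradicts (6).

If $t>0.9$, then by (7), (a), (b), (d) and (e), the integral in (6) is strictly smaller than
$$\frac12\int_{0.7}^\infty\ell\,m-\frac12\int_{0.5}^{0.7}\ell\,m\ \le\ \frac{m(0.7)}2\left(\int_{0.7}^\infty\ell-\int_{0.5}^{0.7}\ell\right)<0 .$$
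Here we used that $m$ is decreasing and that $e^{1.8}>2$. This again contradicts (6), and the proof of Theorem 1 is complete. ∎

## C Proofs of Section 5.2

*Proof of Theorem 2.* A *plan* consists of a bounded measurable function $g:(0,\infty)\to[0,\infty)$ and a number $\sigma_0>0$. For a plan, define
$$\pi(x)=\Phi\Big(z+\frac{g(x)-x}{\sigma_0}\Big),\qquad t'=E[\pi(T)],\qquad b=\sigma_0\big(\Phi^{-1}(t')-z\big).$$
We first implement an arbitrary plan with $t'>t$, and then choose the plan.

**Step 1 (The model).** For large $n$, let
$$X_C\sim\mathcal N(\mu,1),\qquad Y=X_C+U_Y,\qquad X_E=Y+U_E,$$
with $U_Y\sim\mathcal N(0,1)$ and $U_E\sim\mathcal N(0,v)$. Writing $\lambda=1/(1+v)$, we have
$$S=(1-\lambda)X_C+\lambda X_E\sim\mathcal N(\mu,1+\lambda),\qquad \sigma^2=1-\lambda .$$
Choose $v$ so that $\sigma=\sigma_0/n$, and set $\mu=\sigma z+(1+\lambda)n$. Among rejected applicants, $T_n:=nD$ has density
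$$f_n(x)\propto\exp\Big(-x-\frac{x^2}{2(1+\lambda)n^2}\Big),\qquad x>0 .$$
Thus $f_n(x)\to e^{-x}$, and $f_n(x)\le2e^{-x}$ for large $n$.

Regressing $X_C$ on $D$ in the original population gives $X_C=c_0-\beta D+N$. Here $c_0$ is a constant, $\beta=1/(1+\lambda)\to1/2$, and $N\sim\mathcal N(0,1-\beta)$ is independent of $D$. Both $N$ and $T_n$ are functions of $X$.

**Step 2 (The cause reveals almost nothing).** Raising $X_C$ by $g(T_n)/n$ moves it to $c_0+N'$, where
$$N'=N+\frac{g(T_n)-\beta T_n}{n}.$$
Let $\varphi_n$ be the density of $N$. Given $N'=\nu$, the density of $T_n$ is proportional to $f_n(x)\,\varphi_n\big(\nu-(g(x)-\beta x)/n\big)$. Fix $B>0$ and a bounded measurable function $\chi$. Dominated convergence, applied along any convergent sequence of values $\nu$, shows that
$$E[\chi(T_n)\mid N'=\nu]\ \longrightarrow\ E[\chi(T)]\qquad\text{uniformly for }|\nu|\le B.\tag{10}$$
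In particular, $r_n(\nu):=E[\pi(T_n)\mid N'=\nu]$ tends uniformly to $t'$. For large $n$, it lies in $(t,1)$ whenever $|\nu|\le B$.

**Step 3 (The method).** If $|N'|\le B$, set $X_C^p=c_0+N'$, and set $X_E^p$ to the unique value with $h(X^p)=r_n(N')$. Otherwise, recommend the ICR action.

Membership in the first group is determined by $N'$. Within that group, $X^p$ is an injective function of $N'$, and $P(L^p=1\mid X)=\pi(T_n)$ by Lemma 1. The group's success rate given $X^p$ is therefore $r_n(N')=h(X^p)>t$. In the second group, it is $t=h(X^p)$. Hence the method is rewarded and stable.

**Step 4 (The cost).** ICR satisfies $n^k\operatorname{cost}(\mathrm{ICR})=\gamma_CE[T_n^k]\to\gamma_C\,k!$. In the first group, $n(X_C^p-X_C)=g(T_n)$ and
$$\lambda\,n(X_E^p-X_E)=T_n+\sigma_0\big(\Phi^{-1}(r_n(N'))-z\big)-(1-\lambda)g(T_n).$$
The second group contributes $\gamma_CE[T_n^k;\,|N'|>B]\to\gamma_C\,k!\cdot2\Phi(-\sqrt2B)$ to $n^k\operatorname{cost}(a)$. Since $\lambda\to1$,
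$$\limsup_{n\to\infty}\frac{\operatorname{cost}(a)}{\operatorname{cost}(\mathrm{ICR})}\ \le\ \frac{E[g(T)^k]}{k!}+\frac{\gamma_E}{\gamma_C}\,\frac{E[(T+b)^k]}{k!}+2\Phi(-\sqrt2B).\tag{11}$$
The last term vanishes as $B\to\infty$.

**Step 5 (The two plans).** Fix a small $\zeta>0$.

*Triage.* Take $g(x)=(x+\zeta)\,\mathbb 1[x\le q+\zeta]$. As $\sigma_0\to0$, we have $t'\to P(T\le q+\zeta)\in(t,1)$ and $b\to0$. As $\zeta\to0$, the first term of (11) tends to $\tau_k(t)$.

*Leveling.* Take $g\equiv1+\zeta$. As $\sigma_0\to\infty$, dominated convergence gives $\sigma_0(t'-t)\to\varphi(z)\,\zeta>0$, and so $b\to\zeta$. For $k=2$, the first term of (11) tends to $1/2$ as $\zeta\to0$.

In both cases, $t'>t$ for suitable $\sigma_0$, and the second term of (11) tends to $\gamma_E/\gamma_C$. Choosing the better plan proves the bound. The statement about the infimum follows from Theorem 1 by letting $\gamma_E$ and $\eta$ tend to zero. ∎

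## D Proofs of Section 5.3

*Proof of Proposition 1.* Write $\pi=F(\delta-D)$. Take $\omega=1$ where $\pi<t$ and $\omega=1/\Gamma$ elsewhere. The argument of Lemma 2, applied to the resulting reapplicants, gives
$$E\big[(\pi-t)_+-\Gamma(t-\pi)_+\big]\ge0.\tag{12}$$
If this holds for all $\Gamma$, then $\pi\ge t$, and so $\delta\ge D$ almost surely. By Lemma 1, this proves the last claim.

For fixed $\Gamma$, put
$$\tilde\pi=\frac{\min\{\Gamma\pi,\ \Gamma t+\pi-t\}}{\Gamma t+1-t}.$$
Then $0<\tilde\pi\le1$ and $\tilde\pi/t_\Gamma\le\pi/t$, and (12) says that $E[\tilde\pi]\ge t_\Gamma$. So (3) holds with $(\tilde\pi,t_\Gamma)$ in place of $(\pi,t)$. Appendix B.2 uses only (3) and (2), which holds at every threshold. It therefore yields the lower bound $\rho_1(t_\Gamma)$.

For sharpness, use the triage plan of Appendix C with $q$ replaced by $q_\Gamma=-\ln(1-t_\Gamma)$. Let $\chi(x)=(\pi(x)-t)_+-\Gamma(t-\pi(x))_+$ and $u=P(T\le q_\Gamma+\zeta)>t_\Gamma$. As $\sigma_0\to0$,
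$$E[\chi(T)]\ \longrightarrow\ u(1-t)-\Gamma t(1-u)>0 .$$
Every admissible $\omega$ satisfies $\Gamma\omega\,(\pi(T_n)-t)\ge\chi(T_n)$. By (10), for large $n$ and all such $\omega$, the compliers in the first group have success rate at least $t$ given $X^p$. In the second group, every applicant succeeds with probability exactly $t$. The method is therefore $\Gamma$-robust. By (11), its cost ratio can be brought arbitrarily close to $\rho_1(t_\Gamma)$ by taking $\gamma_E$ small. ∎
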